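# The finite size correction to the zero-field Sherrington–Kirkpatrick free energy has exponent 4/5 in the glassy phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hamilton–Jacobi description of the Sherrington–Kirkpatrick model, the distance between the finite volume pressure and the Parisi value is the time integral of a potential which measures the overlap fluctuations. We determine its exponent. For Gaussian couplings, zero external field and every fixed $\beta>1$, the quenched pressure of $N$ spins lies $N^{-4/5+o(1)}$ below its limit. The rigorous bounds in the literature were $N^{-11/12}$ and $N^{-2/3}$, and the values $2/3$ and $3/4$ proposed in physics are both ruled out. The proof uses the broken replica constraints of Aizenman–Contucci type as finite volume inequalities, together with a cavity expansion whose second and third orders cancel. It relies on Lopatto's results on the Parisi measure.

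## 1. Introduction

The limit $\alpha(\beta)$ of the pressure of the Sherrington–Kirkpatrick (SK) model,
$$
\alpha_N(\beta)=\frac1N\,\mathbb E\ln\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad J_{ij}\ \text{i.i.d. }\mathcal N(0,1),
$$
is given by the Parisi formula [14, 19]. The speed of this convergence in the glassy phase has remained disputed, even at the heuristic level.

The question arises naturally in the PDE approach opened by Guerra [13]. There the pressure solves a Hamilton–Jacobi equation whose potential is a variance of the overlap. Barra, Del Ferraro and Tantari [6] discard this potential, add a viscous term with coefficient of order $1/N$, and extract from that term polynomial constraints on Guerra's broken replica measures. One would like to know how large the discarded potential is, and what remains of the constraints at finite volume. We answer the first question by means of the second.

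**Theorem 1.** *Let $\beta>1$ and $\kappa>0$. For all sufficiently large $N$,*
$$
N^{-4/5-\kappa}\le\alpha(\beta)-\alpha_N(\beta)\le N^{-4/5+\kappa}.
$$

Simulations and replica arguments long suggested the exponent $2/3$ [4, 7]. Franz, Parisi and Ricci-Tersenghi [12] recently argued for $3/4$. They also recall an earlier computation, which they regard as oversimplified, that gives $4/5$. The closest rigorous work is by Aronow and Lopatto [3], who proved $cN^{-11/12}\le\alpha-\alpha_N\le CN^{-2/3}$. The sample to sample fluctuations of the log-partition function have size $N^{1/6+o(1)}$ [17], so by Theorem 1 they are smaller than its bias.

The mechanism is the following. Put $u=N^{-1/5}$. A hierarchical field with variance of order $u^2$ confines the overlap, at each level of the hierarchy, to a window of width about $u$. We add one spin and expand in the overlap fluctuation. The second order cancels by the symmetry between sites. The third order reduces to a local term, whose coefficient vanishes on the continuous part of the Parisi measure by marginal stability. What remains is $u^4=N^{-4/5}$.

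Several tools are borrowed. Conditioning on a spin configuration and combining gauge symmetry with the Brascamp–Lieb inequality [9] is done in [3], which also uses the observable $\sigma\cdot M-|M|^2/2$ that appears in Lemma 7. Concavity of the pressure in the covariance is known [10], and related arguments with two configurations or a tilted field appear in [21, 22]; we prove the version that we need. The cavity scheme goes back to [2, 20], and our information on the Parisi measure comes from [15]. The main new steps are the overlap moment bound of Lemma 7 and the fourth order cavity estimate of Proposition 8.

Section 2 introduces the broken replica states and studies the Parisi functional near its minimum. Section 3 derives the finite volume constraints. Section 4 contains the cavity expansion and the upper bound. In Section 5 a diffusion in the space of the fields gives the lower bound. Section 6 collects some outlooks.

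Throughout, $\beta>1$ is fixed and $\lesssim$ hides constants independent of the volume. Integrals without limits are over $[0,1]$.

## 2. Setting the machinery: Broken replica states and the Parisi solution

### 2.1. The states

A replica is a pair formed by $\sigma\in\{\pm1\}^n$ and a leaf of the Ruelle cascade $\mathfrak R$, whose branching level $x_{12}$ is uniform on $[0,1]$. Write $q_{12}=\sigma^1\cdot\sigma^2/n$. For $t\ge0$ and a bounded nondecreasing $s\ge0$, let $\mathcal H$ be the centered Gaussian process with covariance $\frac{nt}2q_{12}^2+n\,s(x_{12})q_{12}$, and put
$$
A_n(t,s)=\mathbb E\ln\int2^{-n}\sum_\sigma e^{\mathcal H-\frac12\mathrm{Var}\,\mathcal H}\,d\mathfrak R .
$$
The bracket $\langle\cdot\rangle$ denotes the quenched state, including the average over the disorder.

We use three standard facts [8, 11, 14, 18, 20]. They are classical for step functions $s$, where the recursion is Guerra's, and they extend by approximation at fixed $n$.

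**(a) The tree.** On the tree spanned by $k$ replicas, let $\mathsf w$ be the length measure plus an atom $(c-1)x$ at each node of level $x$ with $c$ children. Its total mass is $k$, and the next replica branches off at a point with law $\mathsf w/k$. In particular, for each shape of the tree, the levels of the nodes have a polynomial density.

**(b) The paths.** Let $\zeta(r)=|\{s\le r\}|$ and $T\ge\sup s$. Given the couplings, let $\Phi$ solve
$$
\partial_r\Phi+\tfrac12\big(\nabla\cdot\nabla\Phi+\zeta|\nabla\Phi|^2\big)=0\quad\text{on }[0,T]\times\mathbb R^n,
$$
where $\Phi(T,X)$ is the SK log-partition function in the field $X$. Each replica follows $dX=\zeta\nabla\Phi\,dr+dW$ from $X_0=0$, and draws $\sigma$ from the final Gibbs measure. Level $x$ corresponds to time $s(x)$. Replicas share their path until they branch, and are conditionally independent afterwards.

**(c) Differentiation.** If the covariance varies with velocity $f_{12}$, then $\dot A_n=-\frac12\langle f_{12}\rangle$. For a function $F$ of $k$ replicas,
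$$
\frac d{dv}\langle F\rangle=\Big\langle F\Big(\sum_{l<l'\le k}f_{ll'}-k\sum_{l\le k}f_{l,k+1}+\tfrac{k(k+1)}2f_{k+1,k+2}\Big)\Big\rangle.\tag{1}
$$
The law of the tree does not vary, and a part of $f_{12}$ that depends only on $x_{12}$ contributes nothing to (1).

Let $\mathbb E_x$ denote conditioning on the couplings and on the path up to level $x$. Let $\omega_x$ and $\mathrm{Var}_x$ be the corresponding law of $\sigma$ and its variance. At level $x$ of the path, write $\Phi_x$ for the value of $\Phi$, and put $M_x=\nabla\Phi=\omega_x(\sigma)$ and $K_x=\nabla^2\Phi$. By Itô's formula, $dM=K\,dW$ and $K$ has drift $-\zeta K^2$.

If a multiple of $\varphi(\sigma)$ is added to the Hamiltonian, the first derivative of $\Phi_x$ is $\omega_x(\varphi)$ and the second is
$$
K_x[\varphi]=x\,\mathrm{Var}_x\varphi+\int_x^1\mathbb E_x\mathrm{Var}_y\varphi\,dy\ \in\ [\,x\,\mathrm{Var}_x\varphi,\ \mathrm{Var}_x\varphi\,].\tag{2}
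$$
In particular $v\cdot K_xv=K_x[v\cdot\sigma]$. Define
$$
\bar q(x)=\langle q_{12}\mid x_{12}=x\rangle=\mathbb E|M_x|^2/n,\qquad\Delta_{12}=q_{12}-\bar q(x_{12}).
$$
For Lipschitz $s$ we have $\bar q'=s'\,\mathbb E\,\mathrm{tr}K_x^2/n$.

For a single spin with profile $\tau$, put $\psi(\tau)=A_1(0,\tau)=\phi(0,0)-T/2$, where $\phi(r,\xi)$ is the solution in (b) with final value $\ln\cosh\xi$. Along its diffusion, $\gamma(r)=\mathbb E\phi_\xi^2$ satisfies $\gamma'=\mathbb E\phi_{\xi\xi}^2$ and $\gamma''=\mathbb E[\phi_{\xi\xi\xi}^2-2\zeta\phi_{\xi\xi}^3]$. Define
$$
\Theta_\tau(x)=\mathbb E\big[\phi_{\xi\xi\xi}^2-2x\,\phi_{\xi\xi}^3\big](\tau(x),X_{\tau(x)}).
$$
All spatial derivatives of $\phi$ are bounded [5]. By Gronwall's lemma, they and the diffusion are Lipschitz in $\zeta\in L^1$. With Itô's formula for the dependence on time, this gives
$$
|\Theta_\tau(x)-\Theta_{\tilde\tau}(x)|\lesssim|\tau(x)-\tilde\tau(x)|+\|\tau-\tilde\tau\|_1.\tag{3}
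$$

The Parisi functional is $\mathcal P(Q)=\psi(\beta^2Q)+\frac{\beta^2}4\int Q^2$. Its minimum $\mathcal P_*$ is attained at the quantile function $Q_*$ of the Parisi measure. Put
$$
\mathcal D(\lambda,s)=\mathcal P_*+\frac{\beta^2\lambda}4\int Q_*^2-\frac12\int sQ_*-\frac1NA_N\big(\beta^2(1-\lambda),s\big).
$$
Then $\mathcal D(0,0)=\alpha-\alpha_N$ and $\mathcal D(1,\beta^2Q_*)=0$. For fixed $g$, fact (c) gives Guerra's sum rule
$$
\frac d{d\lambda}\mathcal D(\lambda,\beta^2\lambda Q_*+g)=-\frac{\beta^2}4V,\qquad V=\big\langle(q_{12}-Q_*(x_{12}))^2\big\rangle.\tag{4}
$$

### 2.2. The Parisi solution

Lopatto [15, Theorem 1.1] proved that the Parisi measure has support $[0,q_*]$. It consists of a density, smooth up to both endpoints, and an atom of mass $1-x_*\in(0,1)$ at $q_*$. By optimality, $\gamma(r)=r/\beta^2$ for $r\le r_*=\beta^2q_*$. Hence
$$
|\Theta_{\beta^2Q_*}(x)|\lesssim(x-x_*)_+ .\tag{5}
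$$

We also use his shape inequalities [15, Propositions 3.1 and 4.1]. For $0<r<r_*$ put $x=\zeta(r)$, write the density of $X_r$ as $e^{x\phi-U}$, and set
$$
B=\phi_\xi,\quad G=\phi_{\xi\xi},\quad z=-\frac{G_\xi}{2G},\quad P=z_\xi-xG,\quad L=z^2+xG-2P .
$$
Then $z,P,L_\xi$ are bounded and, for $\xi\ge0$,
$$
z\ge xB,\qquad P\ge0,\qquad L_\xi\ge0,\qquad U_{\xi\xi}\ge1/r,\qquad U_{\xi\xi\xi}\le0.\tag{6}
$$
The next proof uses the covariance identity of [15] at a fixed time; compare [16] for the model in a field.

**Lemma 2.** *On $[0,x_*]$, the derivative $Q_*'$ is bounded above and below by positive constants.*

*Proof.* We must show that the density is positive on $[0,q_*]$. Let $\rho$ be the probability density proportional to $G^2e^{x\phi-U}$, and put $F=2z^2-xG$. The identity $\gamma''=0$ says that $\mathbb E_\rho F=0$. Differentiating it gives
$$
\zeta'(r)\,\mathbb EG^3=\mathbb EG^2\cdot J,\qquad J=\mathbb E_\rho\big[2(F-P)^2-24xGz^2+3x^2G^2\big].
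$$
Put $R=U_\xi+z-xB$, $F_1=R^2+z^2+xG-U_{\xi\xi}$ and $F_2=zR+z^2-P$. Since $(\ln\rho)_\xi=-R-3z$, integration by parts yields
$$
\mathbb E_\rho[gF_1]=\mathbb E_\rho[g_{\xi\xi}-6zg_\xi+(10z^2-2z_\xi)g],\qquad\mathbb E_\rho[gF_2]=\mathbb E_\rho[zg_\xi-Fg].
$$
In particular $\mathbb E_\rho F_2=0$. Using $F_\xi=z(4P+6xG)$ and $L_\xi=2zP-2P_\xi$, we find
$$
J=\tfrac12\mathrm{Cov}_\rho(F,F_1)+\mathrm{Cov}_\rho(L,F_2).
$$
By (6), the even functions $L$, $F_2$, $F-3x^2B^2$ and $F_1-\xi^2/r^2$ are nondecreasing in $|\xi|$. Hence $J\ge\frac{3x^2}{2r^2}\mathrm{Cov}_\rho(B^2,\xi^2)$. This is positive, and remains so in the limit $r\uparrow r_*$.

At $r=0$ we have $J=2P(0)^2$, and $P\ge0$, $P_\xi\le zP$ persist by continuity. If $P(0)=0$, then $P\equiv0$. Then $G$ is a positive constant, which contradicts $|B|\le1$. ∎

**Lemma 3.** *Let $Q:[0,1]\to[0,2]$ be continuous and nondecreasing. Put $\delta=Q-Q_*$ and $Y(q)=\int[(Q-q)_+-(Q_*-q)_+]\,dx$. Then $\mathcal P(Q)\ge\mathcal P_*$. If $\mathcal P(Q)-\mathcal P_*\le H^4\lesssim1$, then:*

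1. *$\|Y\|_2^2+\|\delta\|_4^4\lesssim H^4$.*
2. *$|\delta(x)|\lesssim H^{4/5}$ for $x\le(2+x_*)/3$, and $|\delta(x)|^3\lesssim H^4(x-x_*)^{-2}(1-x)^{-1}$ for $x>x_*$.*
3. *For disjoint intervals $I_i\subset[0,x_*]$, $\ \sum_i(\mathrm{osc}_{I_i}Q)^5\lesssim H^4+\sum_i|I_i|^5$.*

*Proof.* We first record a form of the control representation of [5], valid for every $n$. Let $\tilde\Phi$ correspond to $\tilde\zeta=\zeta+\eta$. Along the $\zeta$-diffusion put $Z_r=\int_0^r\eta M$ and
$$
\Xi_r=\tilde\Phi(r,X_r+Z_r)-\Phi(r,X_r)-\tfrac12\int_0^r\eta|M|^2 .
$$
With $\tilde M=\nabla\tilde\Phi(r,X_r+Z_r)$, Itô's formula gives
$$
d\Xi=(\tilde M-M)\cdot dW-\tfrac12\tilde\zeta\,|\tilde M-M|^2dr.\tag{7}
$$

Take $n=1$ and $T=2\beta^2$, and let $\zeta,\tilde\zeta$ correspond to $\beta^2Q_*,\beta^2Q$. We have $\Xi_0\ge\mathbb E\Xi_T$ and $|Z_T|\le T$. Expanding $\ln\cosh$ gives
$$
\mathcal P(Q)-\mathcal P_*\ge\tfrac12\int_0^T\eta(r)\big(\gamma(r)-r/\beta^2\big)dr+c\,\mathbb E\frac{Z_T^2}{\cosh^2X_T}.
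$$
Here $Z_T=-\beta^2\int_0^TY(r/\beta^2)\phi_{\xi\xi}\,dW$. Its $L^2$ and $L^4$ norms are both comparable to $\|Y\|_2$. By Hölder's inequality, the last term is $\gtrsim\|Y\|_2^2$.

The first integrand vanishes for $r\le r_*$. By Girsanov's formula, written out in (9) below, and Prékopa's theorem, the density of $X_{r_*}$ is $f\cosh$ with $f$ even and log-concave. With $g$ standard Gaussian,
$$
\gamma'(r_*+v)=e^{-v/2}\,\mathbb E\,(f*\cosh^{-3})(\sqrt v\,g)\le e^{-v/2}\gamma'(r_*),
$$
because the convolution is maximal at the origin. So $r/\beta^2-\gamma(r)\gtrsim(r-r_*)^2$ for $r>r_*$, where $\eta=\tilde\zeta-1$. Altogether,
$$
\|Y\|_2^2+\int(Q-q_*)_+^3\lesssim\mathcal P(Q)-\mathcal P_* .\tag{8}
$$
In particular $(Q(x)-q_*)_+^3\lesssim H^4/(1-x)$. It remains to treat $Q\wedge q_*$.

Let $F,F_*$ be the distribution functions of $Q,Q_*$, so that $Y'=F-F_*$. For $q<q_*$ put $b=|F(q)-F_*(q)|$ and $l=|Q_*(F(q))-q|$. By Lemma 2, $l\lesssim b$. Since $F$ is monotone and $F_*$ is Lipschitz below $q_*$, the derivative $Y'$ has constant sign and modulus at least $b/2$ on an interval of length $cl$ with endpoint $q$. Therefore $b^2l^3\lesssim H^4$, and $bl$ is bounded by a constant times the maximal function of $Y$ at $q$. Integrating over the region between the two graphs,
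$$
\int|Q\wedge q_*-Q_*|^4\le4\int_0^{q_*}bl^3\,dq\lesssim\int_0^{q_*}(bl)^2dq\lesssim\|Y\|_2^2 .
$$
This proves 1.

If $Q(x)\wedge q_*$ and $Q_*(x)$ are at distance $d$, their midpoint $q$ has $l\ge d/2$ and $b\gtrsim d+(x-x_*)_+$. This proves 2.

Finally, suppose that the image of $I_i$ under $Q\wedge q_*$ has length $d\ge C|I_i|$. On that image $F$ varies by at most $|I_i|$, while $F_*'\ge c$. The second differences of $Y$ with step $d/3$ are then below $-c'd^2$, so the image contributes $\gtrsim d^5$ to $\|Y\|_2^2$. This proves 3. ∎

## 3. Broken replica constraints at finite volume

We need a slightly larger family of states. Let $m\in[0,1)$, and let $\tilde s$ be a profile that agrees with $s$ on $[0,m]$ and at $1$. The *$m$-tilted state* is defined as follows. The couplings and the path up to level $m$ are reweighted by $e^{m(\tilde\Phi_m-\Phi_m)}$. The paths then follow the dynamics of $\tilde s$. Replicas branch only above $m$, with law $\mathsf w/(k-m)$, where $\mathsf w$ is restricted to those levels. For $m=0$ this is an ordinary state.

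All these states are invariant under the gauge transformations $(\sigma_i,X_i,J_{ij})\mapsto(e_i\sigma_i,e_iX_i,e_ie_jJ_{ij})$, with $e\in\{\pm1\}^n$.

**Lemma 4.** *Condition on the tree and the spins of $k$ replicas. Let $F=\int F_{\mathsf p}(\omega_{\mathsf p})\,\mathsf w(d\mathsf p)$, where $\mathsf p$ runs over the tree and $F_{\mathsf p}$ is linear or quadratic, with gradient $\varphi_{\mathsf p}(\sigma)$ at $\omega_{\mathsf p}$. Under the conditional law,*
$$
\mathrm{Var}\,F\le\mathbb E\int K_{\mathsf p}[\varphi_{\mathsf p}]\,\mathsf w(d\mathsf p).
$$

*Proof.* It suffices to consider step profiles. The Girsanov factor of an edge from level $x$ to level $y$ is
$$
\exp\Big(y\Phi_y-x\Phi_x-\int_x^y\Phi_z\,dz\Big).\tag{9}
$$
Multiply these factors and the Gibbs weights of the $k$ configurations. Relative to the underlying standard Gaussian vector, the conditional density is proportional to $e^{\text{linear}-U}$, where $U=\int\Phi_{\mathsf p}\,d\mathsf w$. In the tilted case $U=\int\tilde\Phi_{\mathsf p}\,d\mathsf w+\int_0^m\Phi_x\,dx$.

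Each $\Phi_{\mathsf p}$ is jointly convex in the Gaussian vector and in a potential added to the Hamiltonian. The Cauchy–Schwarz inequality for its Hessian gives, in every Gaussian direction $v$,
$$
(\partial_vF)^2\le\partial_v^2U\cdot\int K_{\mathsf p}[\varphi_{\mathsf p}]\,d\mathsf w .
$$
The Brascamp–Lieb inequality $\mathrm{Var}\,F\le\mathbb E\,\nabla F\cdot(I+\nabla^2U)^{-1}\nabla F$ concludes the proof. ∎

**Lemma 5.** *In the $m$-tilted state, every bounded $f_{12}=f(x_{12},q_{12})$ satisfies*
$$
\mathcal B_m(f):=\langle f_{12}^2\rangle-2(2-m)\langle f_{12}f_{13}\rangle+\tfrac{(2-m)(3-m)}2\langle f_{12}f_{34}\rangle+\tfrac{m(1-m)}2\langle f_{12}\rangle^2\ge0 .
$$
*Consequently, in the state with profile $s$,*
$$
\mathbb E\,e^{m(\tilde\Phi_m-\Phi_m)}\le\exp\Big(\frac{mn}2\int(s-\tilde s)\,\bar q\Big).\tag{10}
$$

The coefficients of $\mathcal B_m$ are those of the first broken replica constraint of [6].

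*Proof.* Let $g_l=\varphi_{\mathsf p}(\sigma^l)$, where $\mathsf p$ is the point at which replica $l$ leaves the tree of the first $k$. Put $F=\int\omega_{\mathsf p}(\varphi_{\mathsf p})\,d\mathsf w$. The branching rule and (2) give
$$
\langle g_{k+1}^2\rangle-(k+1-m)\langle g_{k+1}g_{k+2}\rangle=\frac1{k-m}\,\mathbb E\Big[\int K_{\mathsf p}[\varphi_{\mathsf p}]\,d\mathsf w-F^2\Big].
$$
By Lemma 4, this is nonnegative when $F$ has conditional mean zero.

Adding a constant to $f$ does not change $\mathcal B_m$, so assume $\langle f_{12}\rangle=0$. For $k=1$ take $g_l=f_{1l}$. The conditional mean is constant by gauge invariance, hence zero. For $k=2$ take $g_l=f_{1l}-f_{2l}$. The conditional mean vanishes because the gauge transformation $e_i=\sigma_i^1\sigma_i^2$ exchanges the two configurations. We obtain
$$
\langle f_{12}^2-(2-m)f_{12}f_{13}\rangle\ge0,\qquad\langle f_{12}^2-(4-m)f_{12}f_{13}+(3-m)f_{12}f_{34}\rangle\ge0 .
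$$
The combination with weights $m/2$ and $1-m/2$ is $\mathcal B_m(f)$.

For (10), let $m>0$. Let $g(\theta)$ be $m^{-1}$ times the logarithm of its left side for the profile $s+\theta(\tilde s-s)$. For step profiles, $e^{m\tilde\Phi_m}$ is proportional to the conditional $m$-th moment of the partition function of the cascade above $m$. Gaussian integration by parts, with $f=n(\tilde s-s)q$, therefore gives
$$
g'=-\tfrac{1-m}2\langle f_{12}\rangle,\qquad g''=-\tfrac{1-m}2\mathcal B_m(f)
$$
in the tilted state. Thus $g(1)\le g'(0)$, which is (10). ∎

In the rest of this section the state is the ordinary one, and $s$ is Lipschitz and strictly increasing. Put $\nu(x)=1/(nxs'(x))$ and $\chi(x)=n^{-2}\mathbb E\,\sigma\cdot K_x\sigma$. By (a) and (2),
$$
\mathcal E(f):=\big\langle(f_{12}-f_{13})^2\mathbf 1\{x_{12}=x_{13}\}\big\rangle=\int\mathbb EK_x\big[f(x,\sigma^1\cdot\sigma/n)\big]dx,\tag{11}
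$$
where $\sigma^1$ is held fixed inside $K_x$. For $f=\Delta$ the integrand is $\chi(x)$.

**Lemma 6.** *Almost everywhere, $\chi\le(1+1/x)\,\nu\bar q'$. For $x\le1/2$ we also have*
$$
\chi(x)\le3\nu(x)\bar q'(x)+\bar q(x)\int_{2x}^1\Big(\int_x^y\frac{dz}{\nu(z)}\Big)^{-1}\frac{dy}y .
$$

*Proof.* Let $\mathsf C_x$ be the covariance matrix of $\omega_x$. Then $n^2\chi=\mathbb E[\mathrm{tr}K_x\mathsf C_x+M_x\cdot K_xM_x]$. Apply Lemma 4 to two replicas that branch at $x$, with $\varphi=(\sigma^1-\sigma^2)\cdot\sigma$ at the node and $\varphi=0$ elsewhere. The conditional mean again vanishes, so
$$
x\,\mathbb E\,M_x\cdot\mathsf C_xM_x\le\mathbb E\,\mathrm{tr}K_x\mathsf C_x\le\mathbb E\,\mathrm{tr}K_x^2/x=n^2\nu\bar q' .
$$
Since $K_x\le\mathsf C_x$, the first claim follows.

For $y\ge x$ let $k(y)=\mathbb E\,M_x\cdot K_yM_x$. Then
$$
k'(y)=-ys'(y)\,\mathbb E|K_yM_x|^2\le-\frac{k(y)^2}{n^2\nu(y)\bar q(x)},\qquad\text{so}\qquad k(y)\le\frac{n^2\bar q(x)}{\int_x^y\nu^{-1}} .
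$$
By (2), $k(x)\le2x\,\mathbb E\,M_x\cdot\mathsf C_xM_x+\int_{2x}^1k(y)\,dy/y$. This gives the second claim. ∎

**Lemma 7.** *Let $I=[y-2w,y+2w]\subset(0,1)$ with $w\le y/6$, and let $\mathrm{osc}_I\bar q+w^{-2}\sup_I\nu\le j\le1$. For all $p\ge1$ and $\kappa>0$,*
$$
\big\langle|\Delta_{12}|^p\mid x_{12}=y\big\rangle^{1/p}\le C_{p,\kappa}\,j^{1-\kappa}.
$$

*Proof.* In this proof, $O(j)$ denotes a random variable all of whose $L^p$ norms are at most $C_p\,j$.

*Step 1: the distance to the magnetization.* Put $G_x=|\sigma-M_x|^2/n$. For $I'=[m,m+w]\subset I$, let $\eta(r)=\frac12\mathrm{dist}(\zeta(r),\mathbb R\setminus I')$. Both functions $\tilde\zeta=\zeta\pm\eta$ are nondecreasing, and they are at least $m$ after time $s(m)$. By (7), $e^{m\Xi}$ is a supermartingale from that time on. At the final time, $\omega_1(e^{Z_T\cdot\sigma})^m\ge\omega_1(e^{mZ_T\cdot\sigma})$. Together with (10), this yields
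$$
\mathbb E\exp\Big(\pm\frac{mn}2\int_0^T\eta\,(1-G)\,dr\Big)\le\exp\Big(\frac{mn}2\int(s-\tilde s)\bar q\Big).
$$
The function $s-\tilde s$ is supported in $I'$, has constant sign, and has integral $\pm\int_0^T\eta\,dr$. Also $mn\int_0^T\eta\,dr\gtrsim w^2/\sup_I\nu$. Hence the average of $G$ with weight $\eta\,dr$ equals $1-\bar q(y)+O(j)$.

*Step 2: centering.* Let $\pi_-$ and $\pi_+$ be these normalized weights on the first and last quarters of $I$, and put $M_-=\int M_x\,d\pi_-$. For $z\in[y-w,y+w]$, the martingale property gives
$$
|M_z-M_-|^2+\int|M_x-M_-|^2d\pi_-\le n\,\mathbb E_z\Big[\int G\,d\pi_--\int G\,d\pi_+\Big]=n\,O(j).
$$
Put $\hat\sigma=(\sigma-M_-)/\sqrt n$ and $\hat M_z=\omega_z(\hat\sigma)$. Then $|\hat M_z|^2=O(j)$ and $|\hat\sigma|^2=1-\bar q(y)+O(j)$. For two replicas that branch at $y$, polarization shows that $\hat q:=\hat\sigma^1\cdot\hat\sigma^2$ equals $\Delta_{12}+O(j)$.

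*Step 3: a recursion for the moments.* Take $p$ even. Let $b(z)$ be the $L^p$ norm of $\hat q$ given $x_{12}=z$, so that $b(z)^p=\mathbb E\|\omega_z(\hat\sigma^{\otimes p})\|^2$. Fix $y\le z<z'\le y+w$. Put $d=s(z')-s(z)$, and let $W$ be the Brownian increment of the first replica between these levels.

Gaussian integration by parts in the density (9) gives
$$
\mathbb E_z\Big[\sigma^1-\int_z^1M^1_x\,d\pi(x)\ \Big|\ \sigma^1\Big]=\frac1d\,\mathbb E_z[W\mid\sigma^1].
$$
Here $\pi$ is the probability measure on $[z,1]$ with distribution function $x\,(s(x\wedge z')-s(z))/d$. It gives mass $z'$ to $[z,z']$. Take the scalar product with $\hat q^{\,p-1}\hat\sigma^2/\sqrt n$ and average. With $b=b(z)$,
$$
b^p-\int\mathbb E\big[\hat q^{\,p-1}\,\hat\sigma^2\cdot\hat M_x^1\big]d\pi(x)=\frac{\mathbb E[\hat q^{\,p-1}\hat\sigma^2\cdot W]}{d\sqrt n}.\tag{12}
$$

By Jensen's inequality, $\|\hat\sigma^2\cdot\hat M^1_x\|_p\le b$ for all $x\ge z$. For $x\le z'$ we have the better bound
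$$
\|\hat\sigma^2\cdot\hat M^1_x\|_p^p=\mathbb E\big[\omega_z(\hat\sigma^{\otimes p})\cdot\hat M_x^{\otimes p}\big]\le(Cbj)^{p/2}.
$$
So the left side of (12) is at least $z'b^{p-1}(b-\sqrt{Cbj})$. The numerator on the right equals
$$
\mathbb E\Big[\omega_z(\hat\sigma^{\otimes p})\cdot\mathbb E_z\big[\omega_{z'}(\hat\sigma^{\otimes(p-1)})\otimes W\big]\Big].
$$
By Bessel's inequality, it is at most $\sqrt d\,b^{p/2}b(z')^{(p-1)/2}$. Therefore either $b\le4Cj$, or $b^p\le4\,b(z')^{p-1}/(nz'^2d)$.

Choose $z'-z=w/k$, with $k$ a fixed integer. Then $1/(nz'^2d)\le kj$, and so
$$
b(z)/j\le C_{p,k}\max\{1,\,b(z')/j\}^{1-1/p}.
$$
Iterate $k$ times, starting from $b(y+w)\le4$, and take $k$ such that $(1-1/p)^k\le\kappa$. ∎

## 4. The cavity expansion: Cancellations up to the fourth order

For $u\in(0,1]$ put $a=u^{4/5}$. Define a profile by $S_u(0)=0$ and
$$
S_u'(x)=\frac{u^2\sqrt{x+a}}{x+u^4}\quad(x<x_*),\qquad S_u'(x)=\frac{u^3}{(x-x_*+u^4)(1-x+u^4)^{5/3}}\quad(x>x_*).
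$$
We have $S_u\lesssim u^2+u^3(1-x+u^4)^{-2/3}$. Hence $\|S_u\|_2\lesssim u^2$ and $\sup S_u\lesssim u^{1/3}$.

**Proposition 8.** *Let $n\gtrsim u^{-4}$ and $t=\beta^2(1-\lambda)$, where $\lambda\in[0,1/2]$ and $\lambda\lesssim u^2$. Let $s,s^+$ be nondecreasing Lipschitz profiles that vanish at $0$, and put $\dot s=n(s^+-s)$. Assume that*
$$
s'\ge\frac{S_u'}{nu^5},\qquad(s^+)'+|\dot s'|\lesssim S_u' .
$$
*Then, for every $\kappa>0$,*
$$
A_{n+1}(t,s^+)-A_n(t,s)\ge\mathcal P_*+\frac{\beta^2\lambda}4\int Q_*^2-\frac12\int(s^++\dot s)Q_*-C_\kappa u^{4-\kappa}.
$$

By (c), the left side is bounded, so we may assume that $u$ is small. We write $F\prec G$ when $F\le C_\kappa u^{-\kappa}G$ for every $\kappa>0$. The quantities $\bar q,\Delta,\chi,\nu$ refer to the $n$-spin system. Put
$$
t'=\frac{tn}{n+1},\qquad\tau=t'\bar q+s^+,\qquad Q=\frac\tau{\beta^2},\qquad H^4=u^4+\mathcal P(Q)-\mathcal P_*,\qquad\vartheta=\Big(\frac uH\Big)^{1/10}.
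$$
Then $u\le H\lesssim1$, and the increments of $\bar q$ are bounded by a constant times those of $Q$.

We do not know that $Q$ is close to $Q_*$. Instead, we bound every error by a small multiple of $H^4$, which the gain $\mathcal P(Q)-\mathcal P_*$ then absorbs.

### 4.1. An envelope for the overlap

**Lemma 9.** *There is a function $j$ on $\mathcal G=[u^4,1-u^4]$, constant on $[u^4,a]$, such that $\langle|\Delta_{12}|^p\mid x_{12}=x\rangle^{1/p}\prec j(x)$ for each fixed $p$, and*
$$
\int_{\mathcal G}\big[j^4+(x-x_*)_+j^3\big]\prec\vartheta H^4,\qquad\int_{\mathcal G}\frac\chi{(x+a)^{1/4}}\prec\vartheta H^3,\qquad\int_{\mathcal G}j^k\chi\prec\vartheta H^{3+k}\quad(k=1,2).
$$

*Proof.* For $x\ge u^4$ we have $\nu\lesssim\bar\nu$, where
$$
\bar\nu=u^3(x+a)^{-1/2}\quad(x<x_*),\qquad\bar\nu=u^2(x-x_*+u^4)(1-x+u^4)^{5/3}\quad(x>x_*).
$$
Lemma 6 then gives
$$
\chi\lesssim\bar\nu\,\big(\bar q'+\mathbf 1\{x\le x_*/4\}\,\bar q/x\big).\tag{13}
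$$
We divide $\mathcal G$ into $O(\ln(1/u))$ blocks and check the bounds on each.

*The blocks $[u^4,a]$ and $[x_*-a,x_*+a]$.* Take $j=H^{4/5}$. The moment bound on the second block, and at $x=a$, follows from Lemma 3 and from Lemma 7 with $w=a/6$. It extends to $x<a$ because the even conditional moments of $q_{12}$ increase with the level. On both blocks, (13) gives $\int\chi\prec u^{13/5}H^{4/5}$. All the claimed bounds follow, using $a=u^{4/5}$ and $H\lesssim1$.

*Dyadic blocks of $[a,x_*-a]$.* On the block at scale $x$, put $w=ux^{-1/6}$ and $\Lambda=(H/u)^{4/5}$. Then $\bar\nu\lesssim w^3$ and $w=o(a)$, and $Q\lesssim\Lambda x$ by Lemma 3. Divide the block into cells of length comparable to $w$. On cell $i$, let $j=j_i$ be $\Lambda w$ plus the oscillation of $Q$ on the $2w$-neighbourhood of the cell. Lemma 7 gives the moment bound.

The neighbourhoods have bounded overlap, so Lemma 3 gives
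$$
\sum_ij_i\lesssim\Lambda x,\qquad\sum_ij_i^5\lesssim H^4+\Lambda^5xw^4\lesssim H^4 .
$$
By Hölder's inequality, $\sum_ij_i^{k+1}\lesssim(\Lambda x)^{1-k/4}H^k$ for $0\le k\le4$. By (13), the integral of $\chi$ over cell $i$ is $\lesssim w^3j_i$. Thus, on the block,
$$
\int j^4\lesssim u\Lambda^{1/4}H^3,\qquad\int j^k\chi\lesssim u^3\Lambda\,x^{1/2-k/4}H^k\quad(k=0,1,2),
$$
which suffices.

*Blocks of $[x_*+a,1-u^4]$ on which $x-x_*$ and $1-x$ vary by at most a factor two.* Put $l=\min(x-x_*,1-x)$, $\theta=u^{1/10}$ and $w=\theta l$. By Lemma 3, near the block $|Q-q_*|$ is at most a constant times
$$
\varrho=\min\big\{\varrho_0,\ H^{4/3}(x-x_*)^{-2/3}(1-x)^{-1/3}\big\},
$$
where $\varrho_0=H^{4/5}$ on the left half of $[x_*,1]$ and $\varrho_0=1$ on the right half. Since $\varrho\gtrsim u^{4/3}(x-x_*)^{-2/3}(1-x)^{-1/3}$, we have $\bar\nu/w^2\lesssim\theta\varrho$.

Define cells and $j_i$ as before, with $\theta\varrho$ in place of $\Lambda w$. Lemma 7 applies, and $\sum_ij_i\lesssim\varrho$. The definition of $\varrho$ gives $l\varrho^4+(x-x_*)\,l\varrho^3\lesssim H^4$, and $\bar\nu\lesssim u^2l$. Hence, on the block,
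$$
\int\big[j^4+(x-x_*)j^3\big]\lesssim\theta H^4,\qquad\int j^k\chi\lesssim u^2l\varrho^{k+1}\lesssim u^2H^{k+1}\quad(k=0,1,2).\qquad∎
$$

### 4.2. The cubic terms are local

Call a bounded function $c$ of the tree *regular* if it has the following property. Fix the shape of the tree and all node levels but two. Then, on every rectangle of allowed values of these two levels, $c$ is a signed mixture of indicators of rectangles, with uniformly bounded total mass.

Products of regular functions are regular. So are polynomials in the levels, and functions of one level with bounded variation.

The conditional moments of a single spin, given the tree, are regular too. Indeed, they are computed by applying the semigroup of the diffusion along the edges and multiplying at the nodes. Differentiating in the time of a node replaces the product $\prod_ig_i$ there by $\sum_{i<k}g_i'g_k'\prod_{l\ne i,k}g_l$. Hence the first derivatives and the mixed second derivative in two node times are bounded, and these times are monotone functions of the levels.

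**Lemma 10.** *Let $e_1,e_2,e_3$ be pairs of replicas, possibly sharing members, and let $c$ be a regular function of their tree. Then*
$$
\Big|\langle c\,\Delta_{e_1}\Delta_{e_2}\Delta_{e_3}\rangle-\big\langle c\,\Delta_{e_1}^3\mathbf 1\{x_{e_1}=x_{e_2}=x_{e_3}\}\big\rangle\Big|\prec\vartheta H^4 .
$$

*Proof.* At a cost $O(u^4)$, set $\Delta=0$ and $j=0$ outside $\mathcal G$. By Lemma 9, the event $|\Delta_e|>u^{-\kappa}j(x_e)$ has probability smaller than any power of $u$. Together with (11), this gives
$$
\mathcal E(\Delta)\prec\vartheta H^3,\qquad\mathcal E(\Delta^2)\prec\vartheta H^5.\tag{14}
$$
We treat each shape of the tree separately. The *node of a pair* is the point where its two members branch.

*Three distinct nodes.* Call a pair *loose* if the members of the other pairs occupy at most one child of its node.

At most one pair is not loose. To see this, suppose that $e_1$ and $e_2$ are both not loose. Since the three nodes are distinct, the node of $e_1$ is an ancestor of a member of $e_2$ and of a member of $e_3$, and similarly for $e_2$. So the nodes of $e_1$ and $e_2$ are comparable; say that of $e_2$ is the ancestor. One of its children then contains all of $e_1$ and a member of $e_3$. Another child must contain the other member of $e_3$. This forces $e_2$ and $e_3$ to have the same node, a contradiction.

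Let $e_1,e_2$ be loose, with levels $x,y$, and fix all other levels. In a loose pair, at least one member is alone in its child. Integrating this member out turns a kernel $f_e$ into $\omega_x(f(\sigma,\cdot))$, where $\sigma$ is the other member. If the node has a third child, both members are alone, and we integrate out both to get $\omega_x^{\otimes2}(f)$. After this is done for both pairs, their nodes are ordinary points on the edges of a tree that does not depend on $x,y$.

Let $F_I$ be the integral of either expression over the levels in an interval $I$. If $f$ has mean zero at each level, then gauge invariance, Lemma 4 with $k=1$ and (11) give
$$
\mathbb EF_I^2\le4\,\mathcal E(f\mathbf 1_I).\tag{15}
$$
For $\omega_x^{\otimes2}(f)$ we have also used the convexity of $K_x[\cdot]$.

Let $f,f'$ be the kernels of the two loose pairs. By (15), Cauchy–Schwarz and regularity, a rectangle $I\times I'$ contributes at most $C\sqrt{\mathcal E(f\mathbf 1_I)\mathcal E(f'\mathbf 1_{I'})}$ times the bound on the remaining factor. The allowed set of $(x,y)$ is a rectangle, possibly cut by an order constraint such as $x<y$. Up to measure $u^{10}$, the set $\{x<y\}$ is a union of $O(\ln(1/u))$ families of dyadic rectangles, with disjoint projections within each family. Since $\mathcal E(f\mathbf 1_I)$ is additive in $I$, the total contribution is
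$$
\prec\sqrt{\mathcal E(f)\mathcal E(f')}\times(\text{bound on the remaining factor})+u^{10}.\tag{16}
$$
Take $f=f'=\Delta$ and integrate over the remaining levels. The result is $\prec\mathcal E(\Delta)\int j+u^{10}\prec\vartheta H^4$.

*One node.* We use the identity
$$
d_1d_2d_3=\tfrac13\sum_id_i^3-\tfrac16\Big(\sum_id_i\Big)\sum_{i<k}(d_i-d_k)^2 .
$$
Given the tree, the three cubes have the same mean, and they give the main term. Any two pairs with the same node are joined by a chain of at most three pairs with that node, in which consecutive pairs share a member. So (11) bounds the remainder by $\int j\chi\prec\vartheta H^4$.

*Two nodes*, say $x_{e_1}=x_{e_2}\ne x_{e_3}$. Write
$$
2\Delta_{e_1}\Delta_{e_2}=\Delta_{e_1}^2+\Delta_{e_2}^2-(\Delta_{e_1}-\Delta_{e_2})^2 .
$$
In $\Delta_{e_1}^2\Delta_{e_3}$ we may center the square at each level, because $\Delta_{e_3}$ has mean zero given the tree. Only the spins of these two pairs now matter, and each is loose with respect to the other. By (14) and (16), this term is $\prec\vartheta H^4$. The same holds for $\Delta_{e_2}^2\Delta_{e_3}$.

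By chaining, the last term reduces to expressions of the form
$$
\big\langle(\Delta_{12}-\Delta_{13})^2\,j(x_{e_3})\,\mathbf 1\{x_{12}=x_{13}\ne x_{e_3}\}\big\rangle .
$$
Given the tree of $1,2,3$, the level $x_{e_3}$ either has a bounded density or equals $x_{23}$. The first possibility contributes $\lesssim\mathcal E(\Delta)\int j$.

For the second, the conditional mean of $(\Delta_{12}-\Delta_{13})^2$ at $x_{12}=x<x_{23}=y$ decreases in $y$. By (2), it is therefore at most $2\chi(x)/y$. Also $\int_x^1j(y)\,dy/y\prec\|j\|_4\,(x+a)^{-1/4}$, by Hölder's inequality and the constancy of $j$ on $[u^4,a]$. Lemma 9 again gives $\vartheta H^4$. ∎

### 4.3. Proof of Proposition 8

Let $\varepsilon_{12}=\sigma_{n+1}^1\sigma_{n+1}^2$. We interpolate linearly between two covariances. At $v=0$ we take the $n$-spin system together with a decoupled spin of profile $\tau$, whose value is $A_n(t,s)+\psi(\tau)$. At $v=1$ we take the $(n+1)$-spin system. The velocity is
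$$
D_{12}-\frac{t'}2\bar q^2+\dot s\,\bar q+\frac t{2(n+1)},\qquad D=\Delta\,(t'\varepsilon-t'\bar q+\dot s)-\frac{t'}2\Delta^2 .
$$
With $\ell(v)=\langle D_{12}\rangle_v$, we get
$$
A_{n+1}(t,s^+)-A_n(t,s)=\psi(\tau)+\frac{t'}4\int\bar q^2-\frac12\int\dot s\,\bar q-\frac12\int\ell(v)\,dv+O(u^4).\tag{17}
$$
Only $D$ contributes to (1), and $|D|\lesssim|\Delta|$. So each derivative in $v$ brings one more factor of $\Delta$. By Gronwall's lemma, $\langle\Delta^4\rangle_v\lesssim\langle\Delta^4\rangle_0\prec\vartheta H^4$.

*The second order.* At $v=0$, the variables $\varepsilon$ and $\Delta$ are independent given the tree. Hence $\ell(0)=-\frac{t'}2\langle\Delta^2\rangle_0$. At $v=1$, the symmetry between sites gives
$$
\ell(1)=\frac{t'}2\langle\Delta^2\rangle_1+\langle\dot s\Delta\rangle_1+O(1/n).
$$
Since $\langle\dot s\Delta\rangle_0=0$, we have $|\langle\dot s\Delta\rangle_1|\lesssim\|\dot s\|_2\langle\Delta^4\rangle_0^{1/2}$. The quadratic terms thus cancel in the trapezoid formula
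$$
\int\ell=\tfrac12\big(\ell(0)+\ell(1)\big)-\tfrac1{12}\ell''(0)+O(\sup|\ell'''|),
$$
and we are left with
$$
\Big|\int\ell-\frac{t'}4\,\partial_v\langle\Delta^2\rangle_v\big|_{v=0}+\frac1{12}\ell''(0)\Big|\prec\vartheta H^4 .
$$

*The third order.* In the two derivatives we may drop the quadratic part of $D$. By (1), each becomes a finite sum of terms covered by Lemma 10. Up to an error $\prec\vartheta H^4$, they equal $\int c_i(x)\langle\Delta^3\mid x\rangle\,dx$ for $i=1,2$. The bounded coefficients $c_i$ come from the terms in which the three pairs have the same node, and they do not involve $\Delta$.

To identify them, approximate $\tau$ by a step function with $K$ steps of equal length and values $\tau_k$. In the trilinear expressions, replace $\Delta$ by the indicator of the $k$-th step $I_k$. They become $\int_{I_k}c_i+O(K^{-2})$.

The same expressions can now be evaluated directly, since $\dot s-t'\bar q$ drops out of (1). The first is the derivative of a probability concerning the tree, so it vanishes. The second is $-2t'^3\partial_{\tau_k}^3\psi$. We have $-2\partial_{\tau_k}\psi=\gamma(\tau_k)/K$. Moving $\tau_k$ changes $\zeta$ only by $1/K$ on the interval swept, so the second total derivative of $\gamma(\tau_k)$ is $\Theta_\tau+O(1/K)$. Letting $K\to\infty$ gives $c_1=0$ and $c_2=t'^3\Theta_\tau$.

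By (3) and (5), with $\delta=Q-Q_*$,
$$
|\Theta_\tau(x)|\lesssim(x-x_*)_++|\delta(x)|+\|\delta\|_1 .
$$
Lemmas 3 and 9 and Hölder's inequality now give
$$
\Big|\int\ell\Big|\prec\vartheta^{3/4}H^4.\tag{18}
$$

*The explicit terms.* Substitute $\bar q=(\beta^2Q-s^+)/t'$ in (17), and put $\hat s=s^++\dot s$. Up to $O(u^4)$, the explicit terms equal
$$
\mathcal P(Q)+\frac{\beta^2\lambda}4\int Q^2-\frac12\int\hat s\,Q .
$$
We replace $Q$ by $Q_*$ in the last two. For the first of them, $\lambda|\int(Q^2-Q_*^2)|=2\lambda|\int_0^2Y|\lesssim u^2H^2$.

For the second, define a continuous function $g$ by $g(Q_*(x))=\hat s(x)$ for $x\in[a,x_*]$. Take $g$ linear on $[0,Q_*(a)]$ with $g(0)=0$, and constant beyond $q_*$. From $|\hat s'|\lesssim S_u'$ and Lemma 2,
$$
|g'(q)|\prec u^2(q+a)^{-1/2},\qquad\|\hat s-g(Q_*)\|_{4/3}\prec u^3 .
$$
A primitive $G$ of $g$ satisfies
$$
\int[G(Q)-G(Q_*)]=\int_0^2g'Y,\qquad|G(Q)-G(Q_*)-g(Q_*)\delta|\prec\frac{u^2\delta^2}{\sqrt{Q_*+a}} .
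$$
By Lemma 3, $|\int\hat s\,\delta|\prec u^2H^2+u^3H$.

Combining these estimates with (17) and (18), the increment $A_{n+1}(t,s^+)-A_n(t,s)$ is at least
$$
\mathcal P_*+\frac{\beta^2\lambda}4\int Q_*^2-\frac12\int\hat sQ_*+H^4-u^4-C_\kappa u^{-\kappa}(u/H)^{3/40}H^4 .
$$
Young's inequality, with a renaming of $\kappa$, completes the proof. ∎

### 4.4. The upper bound

From now on $h=N^{-1/5}$, and $N$ is large.

**Proposition 11.** *Let $0\le\lambda\le2h^2$. Let $s^0$ be Lipschitz, with $s^0(0)=0$ and $0\le(s^0)'\lesssim h^2\mathbf 1_{[0,x_*]}$. Then $\mathcal D(\lambda,s^0)\le C_\kappa N^\kappa h^4$ for every $\kappa>0$.*

*Proof.* We build the system one spin at a time, and switch the auxiliary field off as $n$ approaches $N$. Put
$$
u_n^{-4}=1+h\min(n,N-n),\qquad s_n=\frac{S_{u_n}}{nu_n^5}.
$$
Then $u_n\gtrsim h$ and $nu_n^5\gtrsim1$. Also $|u_{n+1}/u_n-1|\lesssim hu_n^4$ and $|u\,\partial_uS_u'|\lesssim S_u'$. Hence
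$$
\big|(n+1)s_{n+1}'-ns_n'\big|\lesssim(h/u_n)\,S_{u_n}'\lesssim S_{u_n}' .
$$
Proposition 8 therefore applies with $s=s^0+s_n$ and $s^+=s^0+s_{n+1}$.

Sum it over $1\le n<N$. We have $s^++\dot s=s^0+(n+1)s_{n+1}-ns_n$, so the auxiliary field telescopes. The boundary terms are $O(1)$, because $A_1$, $s_1$ and $Ns_N=S_1$ are bounded. Removing $s_N$ from $A_N$ also costs $O(1)$. Finally, $\sum_nu_n^4\lesssim h^{-1}\ln N=Nh^4\ln N$. ∎

The choice $\lambda=0$, $s^0=0$ gives the upper bound in Theorem 1.

## 5. The lower bound: Multiple diffusion in the space of the fields

We compare the potential $V$ with a Laplacian of the pressure in the field variables, which is the type of viscous term introduced in [6].

Fix a small $\kappa>0$ and put $w=hN^\kappa$. Let $\eta_1,\dots,\eta_K$, with $K\lesssim1/w$, be tent functions of height $1$ and half-width $w$. Choose them supported in $(0,x_*)$, and such that they form a partition of unity on $[x_*/4,3x_*/4]$. For $\lambda\in[h^2,2h^2]$ and $\theta\in[-1,1]^K$, put
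$$
s=\beta^2\lambda Q_*+c_0h^2w\sum_i\theta_i\eta_i,\qquad L(\lambda,\theta)=\mathcal D(\lambda,s).
$$
By Lemma 2, if $c_0$ is a small constant, then $s'$ is comparable to $h^2$ on $[0,x_*]$.

By Proposition 11, $L\le\Omega:=Ch^4N^{\kappa/4}$. By (4), $L(\lambda,0)\ge0$. By (1) and Lemma 5, $L$ is convex in $\theta$, with
$$
\partial_{\theta_i}^2L=\tfrac12N(c_0h^2w)^2\,\mathcal B_0(\eta_i\Delta).\tag{19}
$$

In $\mathcal B_0(\eta_i\Delta)$, consider first the terms in which the two pairs have distinct nodes. Both levels must then lie in the support of $\eta_i$. By (a) and Cauchy–Schwarz, these terms are bounded by $Cw\langle\eta_i^2\Delta^2\rangle$.

By the branching rule, the terms with a common node add up to
$$
\frac1N\int\eta_i^2\,\big\langle\Delta_{12}\,U^1\cdot U^2\mid x_{12}=x\big\rangle\,dx,\qquad U=\sigma-xM_x-\int_x^1M_y\,dy .
$$
We have $\mathbb E_xU=0$, and $\mathbb E_x[\sigma\otimes U]=K_x$ by (2). So this expression equals $\int\eta_i^2\,\bar q'/(Ns')$.

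Since $\bar q$ is monotone and $\|\bar q-Q_*\|_2^2\le V$, we have $\bar q(3x_*/4)-\bar q(x_*/4)\ge c-CV$. Also $\langle\Delta^2\rangle\le V$ and $1/(Nh^2)=h^3\le w$. Summing (19) over $i$ gives
$$
CwV\ge ch^3-\frac C{Nh^4w^2}\sum_i\partial_{\theta_i}^2L.\tag{20}
$$

Put $b=N^{-3\kappa/2}$. By convexity,
$$
L(\lambda,\theta)\le L(\lambda,0)+b\,\Omega\qquad\text{on }[-b,b]^K.\tag{21}
$$
Run a $K$-dimensional Brownian motion from the origin until it leaves this cube. By a union bound, the mean exit time is $\gtrsim b^2/\ln N$. Let $\Pi$ be the normalized occupation measure. It is symmetric and does not depend on $\lambda$. Itô's formula and (21) give
$$
\int\sum_i\partial_{\theta_i}^2L\,d\Pi\lesssim\frac{\Omega\ln N}b .
$$
The $\Pi$-average of the last term in (20) is therefore $O(h^3N^{-\kappa/4}\ln N)$. Hence, for large $N$,
$$
\int V\,d\Pi\gtrsim h^2N^{-\kappa}\qquad\text{for every }\lambda\in[h^2,2h^2].
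$$

Using (4), then (21), and then (4) again,
$$
\alpha-\alpha_N\ge L(h^2,0)\ge\int L(h^2,\cdot)\,d\Pi-b\,\Omega\ge\int L(2h^2,\cdot)\,d\Pi+ch^4N^{-\kappa}-Ch^4N^{-5\kappa/4}.
$$
By Jensen's inequality, the last integral is at least $L(2h^2,0)\ge0$. Thus $\alpha-\alpha_N\gtrsim N^{-4/5-\kappa}$. Since $\kappa$ is arbitrary, Theorem 1 is proved. ∎

## 6. Conclusion and outlooks

Let $V_N(\lambda)$ be the potential in (4) along Guerra's interpolation, that is, with $g=0$. For $\beta>1$ and zero field, Theorem 1 says that
$$
\int V_N(\lambda)\,d\lambda=N^{-4/5+o(1)} .
$$
By (1) and Lemma 5, $V_N$ is nonincreasing. Hence $V_N(\lambda)\le N^{-4/5+o(1)}/\lambda$ for every $\lambda\in(0,1]$. The potential thus vanishes in the limit, but its total effect is polynomially larger than $1/N$. The broken replica polynomials, which have a sign at every volume, enter both halves of the proof.

Our constants are not uniform in $\beta$, so the ground state energy and the critical window are not covered. We also leave open the possible logarithmic factors, the existence of a limiting amplitude, and the model in an external field, where the gauge symmetry used here is lost.
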